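# On the Unbounded Gap Between the Degraded Outer Bound and the Feedback Capacity of the Layered Packet Erasure Broadcast Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Tuninetti and Devroye bounded the capacity region of the Layered Packet Erasure Broadcast Channel (LPE-BC) with Channel Output Feedback (COF) by enhancing the channel to a physically degraded one. This paper shows that no constant fraction of that outer bound is achievable in general. We construct channels with $K$ independent users and a large number of layers on which the bound exceeds the capacity region by a factor $(1-o(1))\ln K/\ln\ln K$. For independent users this factor is optimal, including the leading constant, because coding separately on each layer always comes within $(1+o(1))\ln K/\ln\ln K$ of the bound. The same factor is the largest gain of inter-layer coding with independent users. With correlated users that gain can reach $(1-o(1))\ln K$. For two users its maximum is exactly $6/5$.

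## I. Introduction

In a wireless downlink, the base-station often learns the channel state only after it has transmitted. The LPE-BC of Tse and Yates [2] is a tractable Broadcast Channel (BC) model for studying the resulting uncertainty. Its input is a stack of packets, and each user observes an initial segment of the stack whose length is random.

The standard converse for a BC with feedback orders the users and gives each one the outputs of its predecessors [3]. The resulting channel is physically degraded, so feedback does not enlarge its capacity region [4]. With one layer this bound is tight for two users [5], and for three users and symmetric channels [6], [7]. The schemes that achieve it resemble the multi-antenna scheme of Maddah-Ali and Tse [8]. Approximations of the cut-set bound for single-layer channels appear in [9].

Li, Tuninetti and Devroye [1] derived the degraded outer bound for the LPE-BC with COF, and later also studied stability [10]. For two users they gave a layer-by-layer scheme and improved it by inter-layer coding. Their inner and outer bounds are close in their examples, and they left the extension to more users as future work.

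Among related models, Wang and Han [11] solved the two-receiver multiple-input erasure BC with feedback, and Geng et al. [12] gave outer bounds for multiple-input erasure BCs. Chen et al. [13] showed the benefit of coding jointly over a multi-antenna BC with delayed state information and a noiseless multicast link.

*Contributions.* We determine by what factor the outer bound and the layer-by-layer inner bound of [1] can be improved. For $K$ independent users and an unrestricted number of layers, the worst-case factor is $(1+o(1))\ln K/\ln\ln K$ for both. There are two main steps:

- We construct a channel on which every code, linear or not, falls short of the outer bound by this factor. We know of no earlier proof that this gap is unbounded.
- We prove a matching guarantee for layer-by-layer coding, by evaluating the outer bound at randomly perturbed weights.

We also show that the guarantee needs independence, and that for two users the largest gain over layer-by-layer coding is $6/5$. Our coding schemes are adapted from [6]–[8], [11], [13], as indicated where they are used.

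*Paper Organization.* Section II gives the model and the known results that we use. Section III states the main theorem and proves the general bounds. Section IV constructs the extremal channels. Section V concludes.

## II. System Model and Known Results

There are $K$ users and $Q$ layers. In each slot the transmitter sends $(X_1,\dots,X_Q)\in\mathcal X^Q$. The alphabet $\mathcal X$ is fixed and finite, with $|\mathcal X|\ge2$, and we identify it with a cyclic group. User $k$ receives $Y_k=(X_1,\dots,X_{N_k})$. The state $\mathbf N=(N_1,\dots,N_K)\in[0:Q]^K$ is i.i.d. over slots. We call the users *independent* if $N_1,\dots,N_K$ are mutually independent.

The messages $W_1,\dots,W_K$ are independent and uniform. The input in slot $t$ depends on the messages and on $\mathbf N^{t-1}$. After $n$ slots, user $k$ decodes $W_k$ from $(Y_k^n,\mathbf N^n)$. Rates and entropies are in base $|\mathcal X|$, and $\mathcal C$ denotes the capacity region. For $A\subseteq[K]$ let
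$$P_q(A):=\Pr[N_k\ge q\text{ for some }k\in A].$$
We write $H_m:=\sum_{j=1}^m1/j$ and $L:=\ln K$. Asymptotic notation refers to $K\to\infty$ and is uniform over channels. We often use
$$\frac1{1-e^{-x}}\le1+\frac1x,\qquad x>0.\tag{1}$$

**Theorem 1 (degraded outer bound: from [1, Thm. 3]).** *The region $\mathcal C$ is contained in the set $\mathcal O$ of all $R\in\mathbb R_+^K$ such that*
$$\omega\cdot R\le\sum_{q\in[Q]}\max_{j\in[K]}\ \omega_{\pi(j)}P_q(\{\pi(1),\dots,\pi(j)\})\tag{2}$$
*for all $\omega\in\mathbb R_+^K$ and all permutations $\pi$.*

The $q$-th term of (2) is at least
$$h_q(\omega):=\max_k\ \omega_kP_q(\{j:\omega_j\ge\omega_k\}).$$
To see this, consider the member of each set $\{j:\omega_j\ge\omega_k\}$ that comes last in $\pi$. Equality holds for every $q$ when $\pi$ sorts the weights in decreasing order. Hence $\mathcal O$ is described by the inequalities $\omega\cdot R\le\sum_qh_q(\omega)$.

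Let $\mathcal C_q$ be the COF capacity region of layer $q$ used alone. The *layer-by-layer region* is
$$\mathcal I:=\mathcal C_1+\dots+\mathcal C_Q\subseteq\mathcal C.$$
For $K=2$ this is the region of [1, Thm. 4], by the following result.

**Theorem 2 (one layer, two users: from [5]).** *For $K=2$, put $p_k=P_q(\{k\})$ and $p_{12}=P_q(\{1,2\})$. Then $\mathcal C_q$ is given by*
$$\frac{R_1}{p_1}+\frac{R_2}{p_{12}}\le1,\qquad\frac{R_1}{p_{12}}+\frac{R_2}{p_2}\le1,$$
*where a user with $p_k=0$ has rate zero.*

We compare regions through $\rho(\mathcal A,\mathcal B):=\inf\{\lambda\ge1:\mathcal A\subseteq\lambda\mathcal B\}$. Thus $\rho(\mathcal O,\mathcal C)$ is the slack of the outer bound, and $\rho(\mathcal C,\mathcal I)$ is the gain of inter-layer coding.

Put $s_q(\omega):=\max_{R\in\mathcal C_q}\omega\cdot R$. The region $\mathcal I$ is compact, convex and closed under decreasing rates. Therefore $R\in\lambda\mathcal I$ if and only if
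$$\omega\cdot R\le\lambda\sum_qs_q(\omega)\quad\text{for all }\omega\in\mathbb R_+^K.\tag{3}$$

## III. Worst-Case Gaps for the LPE-BC with COF

**Theorem 3 (main result).** *Over all LPE-BCs with $K$ independent users and any number of layers, the supremum of each of $\rho(\mathcal O,\mathcal C)$, $\rho(\mathcal C,\mathcal I)$ and $\rho(\mathcal O,\mathcal I)$ equals*
$$(1+o(1))\frac{\ln K}{\ln\ln K}.$$

*Proof.* Since $\mathcal I\subseteq\mathcal C\subseteq\mathcal O$, the first two ratios are at most the third. Theorem 6 bounds the third from above. Examples 1 and 2 bound the first two from below. ∎

### Outer Bound

Theorem 1 allows the layers to be divided among the users anew for each permutation, whereas one code must satisfy all permutations at once. We record this constraint by keeping the entropies of the usual converse as variables. Two-user outer bounds with such variables appear, for example, in [14].

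**Theorem 4 (COF: one allocation for all orders).** *If $R\in\mathcal C$, then there are nonincreasing set functions $f_q:2^{[K]}\to[0,1]$ such that, whenever $k\notin A$ and $B=A\cup\{k\}$,*
$$R_k\le\sum_qP_q(B)\,\big(f_q(A)-f_q(B)\big).\tag{4}$$

*Proof.* Fix a code of length $n$. Let $X_t^{q-1}$ denote the first $q-1$ layers in slot $t$, and define
$$f_q(A):=\frac1n\sum_tH(X_{q,t}\mid X_t^{q-1},W_A,Y_A^{t-1},\mathbf N^{t-1}).$$
This function is nonincreasing and takes values in $[0,1]$.

The state $\mathbf N_t$ is independent of the messages, the past and the current input. Given $\mathbf N_t$, the outputs $Y_{B,t}$ are equivalent to the first $\max_{j\in B}N_{j,t}$ layers. Fano's inequality and the chain rule therefore give
$$
\begin{aligned}
nR_k-o(n)&\le I(W_k;Y_B^n,\mathbf N^n\mid W_A)\\
&=\sum_t\sum_qP_q(B)\,I(W_k;X_{q,t}\mid X_t^{q-1},W_A,Y_B^{t-1},\mathbf N^{t-1})\\
&\le n\sum_qP_q(B)\big(f_q(A)-f_q(B)\big).
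\end{aligned}
$$
The last step writes each mutual information as a difference of entropies and drops $Y_k^{t-1}$ from the conditioning of the first. Now pass to a subsequence along which all $f_q$ converge. The rates that admit such functions form a closed convex set, so this set contains $\mathcal C$. ∎

### Inner Bounds

We need the symmetric scheme of [6], [7] in a form that allows any alphabet and several layers. Let the real users host $m$ *virtual users*, each with its own message.

In each slot, the symbol on layer $q$ is *credited* to a set $D_q\subseteq[m]$ of virtual users whose hosts all received it. These sets are fixed functions of the current state and of fresh randomness shared by all terminals. Shared randomness does not enlarge $\mathcal C$, since it can be fixed to its best value.

For a property $E$ of a set $D$, let $\nu[E]:=\sum_q\Pr[D_q\text{ has property }E]$. The crediting is *symmetric* if $\nu[D=A]$ depends only on $|A|$. In that case put $\nu_j:=\nu[D\cap[j]\ne\emptyset]$.

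**Theorem 5 (COF: symmetric crediting, after [6]–[8], [13]).** *Consider a symmetric crediting with $\nu_1>0$.*

*(a) All virtual users can simultaneously achieve rate $\big(\sum_{j=1}^m1/\nu_j\big)^{-1}$.*

*(b) Suppose that $|D_q|\le1$ always, and that some layer is never credited but is always received by all users. Then the sum-rate $\min(J,\ m\nu_1/H_J)$ is achievable for each integer $2\le J\le m$.*

*Proof.* (a) For nonempty subsets of $[m]$, define $\ell_{\{k\}}=1$ and, recursively,
$$t_A=\frac{\ell_A}{\nu_{m-|A|+1}},\qquad\ell_B=\sum_{A:\,k\in A\subsetneq B}t_A\,\nu[k\notin D,\ A\cup D=B]\quad(|B|\ge2).\tag{5}$$
By symmetry, $\ell_B$ does not depend on the choice of $k\in B$.

The scheme has one phase for each nonempty $A$, in order of increasing size. Phase $A$ lasts $nt_A+o(n)$ slots. It sends a string $V_A$ of $n\ell_A+o(n)$ symbols, encoded with a uniformly random codebook. The string $V_{\{k\}}$ is the message of $k$. For $|B|\ge2$, the *pool* of $B$ consists of the symbols sent in phases $A\subsetneq B$ whose credited set satisfies $A\cup D=B$. The string $V_B$ is a uniformly random hash of this pool.

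Virtual user $k$ processes the sets containing it in order of decreasing size, using two steps.

- *From $V_B$ it recovers the pool of $B$.* It already holds all pool symbols from phases $A\not\ni k$. By (5), it misses only $n\ell_B+o(n)$ of the others, at known positions.
- *From the pools of all $B\supsetneq A$ it recovers $V_A$.* It now knows every symbol of phase $A$ that was credited to $k$ or to someone outside $A$. There are $n\ell_A+o(n)$ of these.

Take the $o(n)$ terms in the lengths and durations to be large multiples of $n^{2/3}$, chosen in order of increasing set size. By Chebyshev's inequality, with probability tending to one, every step has at least $n^{2/3}$ more hash or codeword symbols than unknown symbols. By the union bound, each step then fails with probability at most $|\mathcal X|^{-n^{2/3}}$.

To find the total duration, fix $k\in B$ and sum $\ell_A$ over all $A$ with $k\in A\subseteq B$. The two formulas in (5) give
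$$\sum_At_A\,\nu[k\in D\text{ or }D\not\subseteq A]=1+\sum_At_A\,\nu[k\notin D,\ D\not\subseteq A,\ D\subseteq B].$$
The two measures differ by $\nu[k\in D\text{ or }D\not\subseteq B]=\nu_{m-|B|+1}$. Hence
$$\sum_{A:\,k\in A\subseteq B}t_A=1/\nu_{m-|B|+1}.$$
Taking $B=[k]$ and summing over $k$ counts each nonempty set once. Thus $\sum_At_A=\sum_j1/\nu_j$.

(b) Here $\nu_j=j\nu_1$. For $|B|=j$ and $|A|=j-1$, equation (5) gives $t_B=\frac{j-1}{m-j+1}t_A$. By induction, $\sum_{|A|=j}t_A=1/(j\nu_1)$, and so $\sum_{|B|=J}\ell_B\le m/J$.

As in [13], run only the phases with $|A|<J$. Send the strings $V_B$ with $|B|=J$ on the reliable layer during the next block. All larger pools are empty, so decoding proceeds as before. A block of $n\max(H_J/\nu_1,\ m/J)+o(n)$ slots carries $nm$ message symbols, and the one extra block at the end is negligible over many blocks. ∎

The function $h_q$ is the weak $L^1$ quasi-norm of the largest weight among the users who receive layer $q$. The triangle inequality can fail for this quasi-norm by a logarithmic factor (cf. [15]). The next proof exploits this by writing $\omega$ as an average of heavy-tailed weight vectors.

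**Theorem 6 (COF: layer-by-layer coding, independent users).** *For $K$ independent users and any $Q$, we have $\rho(\mathcal O,\mathcal I)\le(1+o(1))L/\ln L$.*

*Proof.* Put $\theta=L/(\ln L)^2$, and let $K$ be large enough that $1\le\theta\le L/4$. Let $\xi_1,\dots,\xi_K$ be i.i.d. on $[1,\theta]$, with $\Pr[\xi_k\ge x]=1/x$ for $1\le x\le\theta$. Then $\mathbb E\xi_k=1+\ln\theta$. Write $\omega\xi$ for the coordinatewise product. We claim that, for every $q$ and $\omega$,
$$\mathbb E\,h_q(\omega\xi)\le(1+o(1))L\,s_q(\omega).\tag{6}$$
Given (6), every $R\in\mathcal O$ satisfies
$$(1+\ln\theta)\,\omega\cdot R=\mathbb E[(\omega\xi)\cdot R]\le(1+o(1))L\sum_qs_q(\omega).$$
Since $\ln\theta=(1-o(1))\ln L$, the theorem follows from (3).

To prove (6), fix $q$ and put $p_k=P_q(\{k\})$. If $s_q(\omega)=0$, then every $\omega_kp_k$ is zero and both sides vanish. Otherwise scale $\omega$ so that $s_q(\omega)=1$.

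*Step 1: an achievable point.* Let $A\subseteq[K]$ and $\Lambda=\sum_{k\in A}p_k$. We show that, for every integer $m\ge1$ and all $0\le w_k\le\omega_k$,
$$\sum_{k\in A}w_k(p_k-\Lambda/m)\le\Lambda+H_m.\tag{7}$$
We may assume $\Lambda>0$. Put $\delta=\Lambda/m$, and let user $k\in A$ host $m_k=\lfloor p_k/\delta\rfloor$ virtual users. There are at most $m$ virtual users in total. If there are none, (7) is trivial.

On receiving layer $q$, user $k$ credits a nonempty set of its virtual users with probability $(1-e^{-m_k\delta})/p_k\le1$. This set is drawn from the product law with parameter $1-e^{-\delta}$, conditioned on being nonempty. Because the real users are independent, all virtual users are then credited independently, and $\nu_j=1-e^{-j\delta}$.

By (1), $\sum_j1/\nu_j\le(\Lambda+H_m)/\delta$. Theorem 5(a) thus gives a point of $\mathcal C_q$ with
$$R_k\ge\frac{m_k\delta}{\Lambda+H_m}\ge\frac{p_k-\delta}{\Lambda+H_m},\qquad k\in A.$$
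Since $\sum_{k\in A}w_kR_k\le s_q(\omega)=1$, this proves (7).

*Step 2: one threshold.* Fix $x\ge L$. Only users in $A_x:=\{k:\omega_k\ge x/\theta\}$ can have $\omega_k\xi_k\ge x$. For nonempty $A\subseteq A_x$, put $v(A):=\sum_{k\in A}p_k\min(\omega_k,x)$, so that $x\Lambda\le\theta v(A)$.

Apply (7) with $w_k=\min(\omega_k,x)$ and $m=\lceil L\rceil|A|$. This gives
$$v(A)\le x\Lambda/L+\Lambda+H_m\le(2\theta/L)\,v(A)+H_m.$$
Therefore
$$v(A)\le\frac{H_{\lceil L\rceil|A|}}{1-2\theta/L}\le v^*:=\frac{H_{\lceil L\rceil K}}{1-2\theta/L}=(1+o(1))L.\tag{8}$$

*Step 3: heavy users.* Call $k\in A_x$ *heavy* if $xp_k>L^{-2}$, and *light* otherwise. By (8), any nonempty set $A$ of at most $\lceil L^3\rceil$ heavy users satisfies
$$\sum_{k\in A}xp_k\le\theta v(A)=O(\theta\ln L)=O(L/\ln L).\tag{9}$$
A set of exactly $\lceil L^3\rceil$ heavy users would make the left side exceed $L$, which contradicts (9) for large $K$. So there are fewer heavy users than this, and (9) holds for all of them together.

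*Step 4: light users.* Put
$$Z_x:=\sum_{k\in A_x\text{ light}}xp_k\mathbf 1\{\omega_k\xi_k\ge x\}.$$
The terms are independent and lie in $[0,L^{-2}]$. Since $\Pr[\omega_k\xi_k\ge x]\le\min(1,\omega_k/x)$, inequality (8) gives $\mathbb EZ_x\le v^*$. Also $e^{Lz}\le1+(L+1)z$ on $[0,L^{-2}]$. Hence
$$\mathbb Ee^{LZ_x}\le e^{(L+1)v^*}.$$
Now let $x_j:=\max(L,\omega_j\xi_j)$. Conditioning on $\xi_j$ fixes $x_j$ and leaves the other $\xi_k$ independent. The term of user $j$ is at most $L^{-2}$, so
$$\mathbb Ee^{LZ_{x_j}}\le e^{1+(L+1)v^*}.$$

In the maximum defining $h_q(\omega\xi)$, an index $j$ with $\omega_j\xi_j<L$ contributes at most $L$. For every other index, apply the union bound to $P_q$ and use (9). This yields
$$h_q(\omega\xi)\le O(L/\ln L)+\max(L,Z_{x_1},\dots,Z_{x_K}).$$
By Jensen's inequality and $v^*\ge L$, the expectation of this maximum is at most
$$\frac1L\ln\!\Big((K+1)e^{1+(L+1)v^*}\Big)=(1+o(1))L.$$
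This proves (6). ∎

Note that independence was used only in Step 1. Example 3 shows that it cannot be dropped. For two users, splitting $\omega$ into two vectors gives an exact constant without assuming independence.

**Theorem 7 (COF: layer-by-layer coding, two users).** *For $K=2$, any $Q$ and any joint law of the state, $\rho(\mathcal O,\mathcal I)\le6/5$. Some channel with $Q=2$ has $\rho(\mathcal C,\mathcal I)=6/5$.*

*Proof.* The second statement is Example 4. For the first, by symmetry, scaling and continuity, it suffices to check (3) for
$$\omega=\Big(1+\frac1{2z},\ 1+\frac z2\Big),\qquad0<z\le1.$$
Consider a layer with $p_{12}>0$, and put $x=p_1/p_{12}$ and $y=1-x\le p_2/p_{12}$. By Theorem 2, $\mathcal C_q$ contains the point $p_{12}(x^2,y^2)/(x^2+xy+y^2)$. It also contains $(p_1,0)$ and $(0,p_2)$. Since $x^2/(2z)+zy^2/2\ge xy$, we obtain
$$s_q(\omega)\ge\max(\omega_1p_1,\ \omega_2p_2,\ p_{12}).$$

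Take $0\le\alpha\le\omega_2$ and $0\le\beta\le\omega_1$. Add (2) for the weights $(\omega_1-\beta,\alpha)$ in the order $(1,2)$ to (2) for the weights $(\beta,\omega_2-\alpha)$ in the order $(2,1)$. For $R\in\mathcal O$ this gives
$$\omega\cdot R\le\Big[\max\Big(1-\frac\beta{\omega_1},\alpha\Big)+\max\Big(1-\frac\alpha{\omega_2},\beta\Big)\Big]\sum_qs_q(\omega).$$

If $z\le1/2$, choose $\alpha=1$ and $\beta=0$. The bracket is $2-1/\omega_2\le6/5$.

If $z>1/2$, choose $\alpha=(z+2)/(5z)$ and $\beta=(4z^2-1)/(5z^2)$. Then $1-\beta/\omega_1=\alpha$ and $1-\alpha/\omega_2=(5z-2)/(5z)$. The latter is at least $\beta$, because $(z-1)^2\ge0$. The bracket therefore equals $6/5$. ∎

## IV. Extremal Examples

### Example 1 (the outer bound is loose)

Many groups of users compete for helper layers, each of which favors one user per group. For any given order, the helper layers can be assigned to the first few users of each group, and this suffices to satisfy Theorem 1. Theorem 4 forces the groups to divide those layers without regard to the order within each group.

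*The channel.* Let $G\ge2$, let $m>G$ be prime, and put $K=Gm$. The users are the pairs $(i,j)\in[G]\times\mathbb Z_m$, where $i$ is the *group*. Put $\varepsilon=K^{-3}$ and $\delta_i=\varepsilon^{G+1-i}$.

The layers form consecutive *bands* $b=0,1,\dots,m^2$. Band $0$ has $Q_0=K\lceil3+\ln G\rceil$ layers, and band $b\ge1$ has $2\varepsilon^{-b}$ layers. Label the bands $b\ge1$ bijectively by the pairs $(\alpha,\beta)\in\mathbb Z_m^2$. The band labeled $(\alpha,\beta)$ *favors* the users $(i,\alpha+i\beta)$ for $i\in[G]$. Each user is favored by $m$ bands, and two users of different groups are favored together by exactly one band.

For a layer $q$ in band $b$, set
$$\Pr[N_{(i,j)}\ge q]=\begin{cases}\delta_i,&b=0,\\ \delta_i\varepsilon^b,&b\ge1\text{ and }b\text{ favors }(i,j),\\ \delta_i\varepsilon^{b+1},&\text{otherwise.}\end{cases}$$
These probabilities are nonincreasing in $q$, so they define valid marginals. Take the users to be independent. Let $R^*_{(i,j)}:=m\delta_i$.

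*The point $R^*$ lies in $\mathcal O$.* Fix $\omega$, and rank the users of each group by decreasing weight. Let $A_k$ consist of user $k$ and its predecessors in its group. Then $h_q(\omega)\ge\omega_kP_q(A_k)$ for all $q$ and $k$. It therefore suffices to find shares $a_{q,k}\ge0$ with
$$\sum_ka_{q,k}\le1,\qquad\sum_qa_{q,k}P_q(A_k)\ge R_k^*.$$

Call the first $u=\lfloor m/(2G)\rfloor$ users of each group *leaders*. Give each leader all bands that favor it and no other leader. There are at least $m-(G-1)u\ge m/2$ such bands. For a leader in group $i$, each contributes at least $2\delta_i$, so the leader obtains at least $m\delta_i$.

A user $k$ of rank $r>u$ in group $i$ has $P_q(A_k)\ge1-e^{-r\delta_i}$ in band $0$. By (1), a total share of $m/r+m\delta_i$ layers of that band suffices for it. These shares add up to at most
$$K(H_m-H_u)+Km\varepsilon\le K(1+\ln(2G))+1\le Q_0.$$
Hence $R^*\in\mathcal O$.

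*Only a small multiple of $R^*$ is achievable.* Suppose $\lambda R^*\in\mathcal C$, and take $f_q$ from Theorem 4. Let $B_i$ be the union of the first $i$ groups, and put $y_{q,i}:=f_q(B_{i-1})-f_q(B_i)$. Then
$$y_{q,i}\ge0,\qquad\sum_iy_{q,i}\le1.\tag{10}$$

Fix a group $i$ and an order of its users. Let $F_r$ be $B_{i-1}$ together with the first $r$ of them. Apply (4) to $F_{r-1}\subset F_r$, divide by $r\delta_i$, and sum over $r\in[m]$. The differences of $f_q$ are nonnegative and add up to $y_{q,i}$, so
$$\lambda mH_m\le\sum_qy_{q,i}\max_r\frac{P_q(F_r)}{r\delta_i}.\tag{11}$$

We bound the maximum by the union bound.

- In band $0$, we have $P_q(F_r)\le\delta_i(r+K\varepsilon)$. The maximum is at most $1+K\varepsilon$.
- In band $b\ge1$, let $r_b$ be the rank of the favored user of group $i$. Every other user of $B_i$ receives the layer with probability at most $\delta_i\varepsilon^{b+1}$. Thus $P_q(F_r)\le\delta_i\varepsilon^b(\mathbf 1\{r\ge r_b\}+K\varepsilon)$, and the maximum is at most $\varepsilon^b(1/r_b+K\varepsilon)$.

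The numbers $y_{q,i}$ do not depend on the order within the group. We may therefore average (11) over a uniformly random order, for which $\mathbb E[1/r_b]=H_m/m$. Summing over $i$ and using (10) gives
$$\lambda KH_m\le Q_0(1+K\varepsilon)+2m^2\Big(\frac{H_m}m+K\varepsilon\Big)\le Q_0+2mH_m+2.$$
Consequently
$$\rho(\mathcal O,\mathcal C)\ge\Big(\frac{5+\ln G}{H_m}+\frac2G\Big)^{-1}.\tag{12}$$

For an arbitrary large $K$, take $G=\lceil L\rceil$ and a prime $m\in[K/(2G),K/G]$, which exists by Bertrand's postulate. Build the channel on $Gm$ users, and let the remaining users receive nothing. Then $H_m=(1-o(1))L$, and (12) becomes
$$\rho(\mathcal O,\mathcal C)\ge(1-o(1))\frac{\ln K}{\ln\ln K}.$$

Note that the gap is also unbounded at equal rates if correlated users are allowed. Replace each user of group $i$ by $\delta_i/\delta_1$ copies with identical states. Raising each weight to the largest weight among its copies leaves $h_q$ unchanged, so the common rate $m\delta_1$ satisfies the new outer bound. Any code for the copies is also a code for the original users, so the factor in (12) persists.

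### Example 2 (inter-layer gain with i.i.d. users)

We first record a single-layer bound. Suppose the users form $c$ clusters, and that $P_q(A)\le j\gamma$ whenever $A$ is a union of $j$ clusters. Giving weight $1/j$ to the $j$-th cluster makes $h_q\le\gamma$. Averaging over all orders of the clusters gives
$$\sum_kR_k\le c\gamma/H_c\qquad\text{for all }R\in\mathcal C_q.\tag{13}$$

The following channel is an erasure version of the one in [13]. Let $p=1/(K\ln L)$ and $Q=1+\lceil L(\ln L)^2\rceil$. Independently for each user, let $N_k=Q$ with probability $p$, and $N_k=1$ otherwise.

Apply (13) to layers $2,\dots,Q$ with singleton clusters. Every point of $\mathcal I$ has sum-rate at most
$$1+(Q-1)Kp/H_K=(1+o(1))\ln L.$$

For inter-layer coding, credit layers $2,\dots,Q$ to user $k$ whenever it is the only user who receives them. Then
$$K\nu_1=(Q-1)Kp(1-p)^{K-1}=(1+o(1))L\ln L.$$
Theorem 5(b) with $J=\lceil L\rceil$ achieves sum-rate $(1-o(1))L$. Hence $\rho(\mathcal C,\mathcal I)\ge(1-o(1))L/\ln L$.

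### Example 3 (correlated users)

Put $d=\lceil L^2\rceil$, $c=\lfloor K/d\rfloor$ and $\varepsilon=K^{-2}$. Keep $cd$ active users, and let the others receive nothing. List all partitions $\Pi_1,\dots,\Pi_M$ of the active users into clusters of size $d$. Band $b\in[M]$ has $\varepsilon^{-b}$ layers.

In each slot, draw an integer $T\ge0$ with $\Pr[T\ge b]=\varepsilon^b$. All active users receive the bands $b<T$. If $1\le T\le M$, a uniformly chosen cluster of $\Pi_T$ also receives band $T$. Everything else is erased.

In band $b$, inequality (13) applies to the clusters of $\Pi_b$ with $\gamma=\varepsilon^b(\varepsilon+1/c)$. The sum-rate in $\mathcal I$ is therefore at most $M(1+c\varepsilon)/H_c$.

Now credit band $T$ to the chosen cluster. The resulting measure on nonempty sets is uniform over the $d$-subsets of the active users, and has total mass $(1-\varepsilon)M$. A uniform $d$-subset misses $j$ given users with probability at most $e^{-j/c}$, so $\nu_j\ge(1-\varepsilon)M(1-e^{-j/c})$. By (1) and Theorem 5(a), the sum-rate $(1-\varepsilon)M/(1+H_K/d)$ is achievable. Hence
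$$\rho(\mathcal C,\mathcal I)\ge(1-o(1))H_c=(1-o(1))\ln K.$$

### Example 4 (two users)

Let $(N_1,N_2)$ be uniform on $\{(2,1),(1,2)\}$. By Theorem 2, the largest sum-rate in $\mathcal I$ is $1+2/3$.

As in [11], [13], we mix packets before either has been overheard. On layer 2, send the sum $a_1+a_2$ of fresh packets for the two users. In the next slot, send on layer 1 the packet of the user who missed the sum. That user obtains its packet directly, and the other obtains its own by subtraction. Repeating this in every slot achieves sum-rate $2$, which is $6/5$ times the layer-by-layer optimum.

## V. Conclusions

For two users, no scheme improves on the layer-by-layer region of [1] by more than 20%, and this value is attained. For $K$ independent users and an unrestricted number of layers, both that region and the degraded outer bound can miss capacity by a factor $(1+o(1))\ln K/\ln\ln K$, and neither can miss it by more. A constant-factor characterization of the LPE-BC with COF therefore needs both inter-layer coding and a stronger converse.

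Example 1 uses a number of layers that is superexponential in $K$, and rates that differ greatly across groups. We have not determined the largest slack of the outer bound for a fixed number of layers, for the sum-rate, or for arbitrarily correlated users.
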